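# Implicit Regularization from Invariance: Reaching the Minimum Path Norm in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which optimization geometries respect the invariances of ReLU networks, and what they implicitly regularize. We show that a geometry that depends only on weight magnitudes, and is unchanged by rescaling a unit, splitting a unit and inserting an identity layer, is unique up to step sizes. It is the Fisher metric of a random path through the network.

We then prove that its gradient flow, with no explicit regularizer, maximizes the margin globally. For every depth $d$ and almost every training set, a sufficiently wide multi-branch network with one extra layer and Gaussian initialization attains at least the path-normalized margin of the best depth-$d$ network of any width. The step sizes are arbitrary, and nothing is assumed about the trajectory. For fully connected networks with small hidden step sizes, we prove an approximate version with an explicit width. Both results give generalization guarantees that do not degrade with width.

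## 1 Introduction

A large network can fit its training set in many ways, and the optimizer decides which one is returned. Neyshabur's dissertation [1] makes two proposals about this choice. The first is that local search favors networks of small norm, which keeps capacity under control as the width grows. The second is that the geometry of the optimizer should share the invariances of the network. The second proposal led to Path-SGD.

A gap remains between the two. Path-SGD is one of many rescaling-invariant methods. It is built on the $\ell_2$ path norm, although [1] shows that only the $\ell_1$ path norm controls deep networks of unlimited width. Moreover, the general theory of implicit bias in deep networks stops at stationary points, whose norm need not be minimal. Do the invariances single out a geometry? If so, does descent in that geometry find a network of the smallest possible norm?

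### 1.1 Main Contributions

1. *Invariance determines the geometry (Theorem 1).* We classify all invariant complexity measures and geometries that depend only on weight magnitudes. No locality or diagonal structure is assumed.
2. *The implicit regularization is globally optimal (Theorem 2).* On wide multi-branch networks, the resulting flow competes with every depth-$d$ network. As far as we know, this is the first such guarantee for deep ReLU networks that needs no explicit regularizer, no slowly moving layers and no convergence assumption.
3. *Fully connected networks and generalization (Theorem 3, Corollary 4).* We give explicit width and time bounds when the hidden step sizes are small. In both settings, the sample complexity matches the standard guarantee for explicit path regularization.

**Related Works.** Invariant optimizers and principled rescalings are constructed in [1–4]. Our classification adapts Chentsov's refinement argument [5], which was extended to positive measures and conditional models in [6–8]. The Fisher metric of a path distribution is familiar from policy search [9], and splitting and layer insertion are used to grow networks in [10].

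Euclidean gradient flow on a homogeneous network, once it fits the data, approaches a KKT point of the margin problem [11, 12]. That point need not be even locally optimal [13]. The closest result to ours is by Chizat and Bach [14]. They prove global optimality for one infinitely wide hidden layer, assuming smoothness and convergence of both the normalized parameters and the example weights. We borrow their idea that a small mass of better units eventually takes over. Other two-layer results use noise and an explicit regularizer [15], or units that rotate slowly or not at all [16, 17]. Theorem 3 follows the latter approach.

With ReLUs, width alone is not enough, because training can empty whole regions of weight space [18]. The landscapes of explicitly regularized multi-branch networks are studied in [19, 20].

## 2 Preliminaries

A network of depth $d\ge2$ has layers $0,\dots,d$, edges only between consecutive layers, and a nonzero weight $w_e$ on each edge. Each node of layer $0$ reads a coordinate of $x\in[-1,1]^n$. Layers $1,\dots,d-1$ consist of ReLU units, and layer $d$ is a single linear output $o$. Every node lies on an input–output path. The $\ell_1$ path norm is
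$$\phi=\sum_p\pi(p),\qquad \pi(p)=\prod_{e\in p}|w_e|,$$
where $p$ ranges over these paths.

**Normalized Form.** Rescale each hidden unit to have incoming $\ell_1$ norm one. The network is then a pair $(\phi,\theta)$, where $\theta$ consists of the signs $s_e$ and a probability vector $P_v=(P_e)_{e\to v}$ for each non-input node $v$. With $h_v$ denoting the coordinate read by an input node,
$$z_v=\sum_{e=(v'\to v)}P_es_eh_{v'},\qquad h_v=[z_v]_+\ \text{ for hidden }v,\qquad f=\phi z_o .$$
All $z_v$ lie in $[-1,1]$. Walking backward from $o$ according to $P$ draws the path $p$ with probability $\pi(p)/\phi$. Let $\mu_v$ and $\mu_e$ be the probabilities that this *random path* contains $v$ and $e$.

**Margins.** Given examples $(x_i,y_i)_{i\le m}$ with $y_i=\pm1$, let $u_i=y_iz_o(x_i)$. The margin is $\gamma=\min_iu_i$. Let $\gamma^*$ be its supremum over all depth-$d$ networks, so that $1/\gamma^*$ is the least path norm that fits the sample with unit margin. We assume $\gamma^*>0$.

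Merging input nodes that read the same coordinate does not increase $\phi$. By Carathéodory's theorem, a node needs at most $m+1$ incoming edges to reproduce its values on the sample. Hence the supremum is attained, by a network in which each unit of layer $d-1$ uses at most $(m+1)^{d-1-l}$ units of layer $l$.

**Gradients.** A choice of *gates* assigns $g_{v,i}\in\{0,1\}$ to each hidden unit and example. It must be $1$ if $z_v(x_i)>0$ and $0$ if $z_v(x_i)<0$. For $\lambda\in\mathbb R^m$, the *gain* of a path that starts at coordinate $j$ is
$$r(p)=\sum_i\lambda_iy_ix_i[j]\prod_{e\in p}s_e\prod_{\text{hidden }v\in p}g_{v,i}.$$
Let $\mathcal R(\theta,\lambda)$ be the convex hull of these functions over all choices of gates. Every $r\in\mathcal R(\theta,\lambda)$ satisfies $|r|\le\|\lambda\|_1$ and $\mathbb E\,r=\langle\lambda,u\rangle$. Put
$$Q_e=\mathbb E[r\mid e\in p],\qquad Q_v=\mathbb E[r\mid v\in p].$$
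For an edge $e\to v$, backpropagation returns $\mu_vQ_e$ as the derivative of $\langle\lambda,u\rangle$ in $P_e$. We write $\Lambda$ for the probability simplex in $\mathbb R^m$.

## 3 Invariances and Geometry

### 3.1 Characterizing the Invariant Geometries

The following transformations preserve the computed function.

- **Rescaling.** Multiply the incoming weights of a hidden unit by $\alpha>0$, and divide its outgoing weights by $\alpha$.
- **Splitting.** Replace a non-output node by two copies with the same incoming weights, or the same input coordinate. Divide each outgoing weight between them as $\beta_ew_e$ and $(1-\beta_e)w_e$, with $\beta_e\in[0,1]$. Zero edges are dropped, and each copy must keep an outgoing edge.
- **Insertion.** Place above a hidden layer a new layer that copies it through unit weights.

Path-SGD accounts for the first. The other two relate networks of different sizes, so they matter if size is to play no role in the inductive bias.

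**Definition 1.** A *geometry* assigns to each graph a positive semidefinite quadratic form $\mathsf g_w(\dot w)$, continuous in $w$. It is *oblivious* if it depends only on the graph, up to isomorphism, and on the magnitudes $|w_e|$ and their velocities. It is *invariant* if the three transformations preserve the speed of every curve of weights, where $\alpha$ may vary along the curve and the $\beta_e$ are fixed. Oblivious and invariant complexity measures are defined likewise.

An oblivious geometry ignores the signs, the data, and which coordinates the input nodes read. The geometries of SGD and Path-SGD are oblivious, but neither is invariant.

Let $e_l$ be the edge by which the random path enters layer $l$. The Fisher information of that layer is
$$I_l=\mathbb E\big[(\dot P_{e_l}/P_{e_l})^2\big]=\sum_{v\text{ in layer }l}\mu_v\sum_{e\to v}\frac{\dot P_e^2}{P_e}.$$

**Theorem 1.** *(a) A continuous oblivious complexity measure is invariant if and only if it is a function of $\phi$.*

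*(b) An oblivious geometry is invariant if and only if there are continuous nonnegative functions $A_0,A_{\rm in},A_{\rm mid},A_{\rm out}$ such that, on every graph,*
$$\mathsf g=A_0(\phi)\Big(\frac{\dot\phi}{\phi}\Big)^2+A_{\rm in}(\phi)I_1+A_{\rm mid}(\phi)\sum_{l=2}^{d-1}I_l+A_{\rm out}(\phi)I_d .$$

The proof is in Section 5.1. When all four coefficients equal $\phi$, the metric is $\sum_p\dot\pi(p)^2/\pi(p)$. This is the Hessian of the $\ell_1$ path norm in the log-magnitudes of the weights.

### 3.2 The Invariant Flow

Suppose that the four coefficients are positive, so that only rescalings have zero length. Suppose also that the geometry is homogeneous, meaning that scaling the output weights multiplies $\mathsf g$ by a constant. The ratios of the coefficients are then constant.

Consider the unregularized loss $L=\sum_ie^{-y_if(x_i)}$, and let
$$\lambda_i=e^{-y_if(x_i)}/L,\qquad G=\langle\lambda,u\rangle .$$
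The derivatives of $L$ in $\ln\phi$ and $P_e$ are $-L\phi G$ and $-L\phi\mu_vQ_e$. After dividing the velocity by $L\phi/A_{\rm out}$, which only changes the clock, gradient flow becomes
$$\dot\phi=\kappa\phi G,\qquad \dot P_e=\rho_vP_e(Q_e-Q_v)\quad\text{for }e\to v. \tag{1}$$
Here $\kappa=A_{\rm out}/A_0$ and $\rho_o=1$. For a hidden unit, $\rho_v$ is $A_{\rm out}/A_{\rm in}$ in the first layer and $A_{\rm out}/A_{\rm mid}$ elsewhere. Let $\rho$ be the larger of these two step sizes. As with Path-SGD, evaluating (1) costs one extra forward and backward pass.

A *trajectory* is a locally absolutely continuous curve that satisfies (1) at almost every time, for some $r\in\mathcal R(\theta,\lambda)$. In logarithmic coordinates the right side is bounded and convex-valued, with a closed graph, so trajectories exist for all $t\ge0$ [21]. They need not be unique, and our results hold for all of them.

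## 4 Implicit Regularization

### 4.1 Global Optimality

A *branch* is a fully connected network of depth $d+1$ whose hidden widths satisfy
$$k_l\ge(m+1)^{d-1-l}\quad(1\le l\le d-1),\qquad k_d\ge2 .$$
Fix these widths, and let $N$ branches share the inputs and the output. Initialize all weights independently, with output weights from $\mathcal N(0,1/N)$ and the others from $\mathcal N(0,1)$.

We need the training set to be *generic*, in a sense defined in Section 5.3. Lebesgue-almost every training set is generic. Any training set becomes generic with probability one if each $x_i$ is multiplied by an independent uniform factor from an interval $[1-\epsilon,1]$.

**Theorem 2.** *Fix $d\ge2$, any positive step sizes in (1), and a generic training set with $\gamma^*>0$. With probability tending to one as $N\to\infty$, every trajectory satisfies*
$$\lim_{t\to\infty}\gamma(t)\ \ge\ \gamma^* .$$

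If $k_{d-1}=1$, the last hidden layer adds no expressive power. The limit then equals $\gamma^*$, so the flow attains the exact optimal value of its margin problem at finite width.

**Proof sketch.** Good branches are present at initialization, but they may drift away long before they are needed. Two facts overcome this.

First, for generic data the margin can stall only near finitely many values, and each of these values determines the example weights $\lambda$. During a stall, all branches therefore see an almost constant signal.

Second, the metric measures the motion of a unit using all paths through it, including paths through dead units. A subnetwork that mostly feeds a dead unit is nearly frozen, whatever the signal. If it becomes useful, its live connection grows exponentially and ends the stall. Random initialization supplies such dormant branches for any prescribed waiting time. Sections 5.2–5.5 give the complete proof.

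### 4.2 Fully Connected Networks

With small hidden step sizes, a simpler argument gives explicit bounds for every training set, without an extra layer.

Take a fully connected network of depth $d$ and width $H$, with independent uniform signs and output weights of magnitude $H^{-1/2}$. For each hidden unit of fan-in $M$, independently draw the vector of incoming magnitudes from $\mathrm{Dirichlet}(1/M,\dots,1/M)$.

**Theorem 3.** *Let $0<\epsilon<\gamma^*$, and put*
$$k=\lceil128d^2\epsilon^{-2}\ln(4m)\rceil,\qquad K=k^{d-1}\ln(nk^3).$$
*Suppose that $H\ge e^{(4+2\kappa)K}$ and $\rho\le\epsilon^2/(32dK)$. With probability at least $1-e^{-\sqrt H}$, every trajectory has $\gamma(t)\ge\gamma^*-\epsilon$ for all $t\ge4K/\epsilon$.*

For fixed $d$, $\epsilon$ and $\kappa$, the required width is quasi-polynomial in $n$ and $m$. Neither the step sizes nor the time depend on $H$.

### 4.3 Generalization

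**Corollary 4.** *Suppose that the examples are i.i.d. and that a depth-$d$ network of path norm $B$ satisfies $yf(x)\ge1$ almost surely. Train as in Theorem 2, after multiplying the inputs by independent uniform factors from $[1/2,1]$, or as in Theorem 3 with $\epsilon=1/(2B)$. With probability $1-\delta$ over the sample, whenever the conclusion of that theorem holds, the test error at all sufficiently large times is*
$$O\left(B\sqrt{\frac{d+\log n}{m}}+\sqrt{\frac{\log(1/\delta)}{m}}\right).$$

*Proof.* By homogeneity, the margin on the original sample is eventually at least $1/(3B)$. Depth-$D$ ReLU networks with per-unit $\ell_1$ norm at most one have Rademacher complexity at most $2\sqrt{(D+1+\ln n)/m}$ on $[-1,1]^n$, at every width [22, Theorem 2]. Apply the standard margin bound [1, Section 3.2] to $z_o$. ∎

Neither SGD nor Path-SGD has this guarantee from Gaussian initialization, by the rotation argument of [23, 24]. Let $x$ be a uniformly random signed row of an $n\times n$ Hadamard matrix and $y=x[1]$, so that $B=2$ suffices. Both methods commute with orthogonal maps of the input. Reflecting an unseen row fixes the sample, so their predictions on that row and on its negative have the same law. Their expected error is therefore at least $(1-m/n)/2$ at every width.

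## 5 Proofs

### 5.1 Proof of Theorem 1

Rescaling changes neither $\phi$ nor $P$. Splitting preserves $\phi$ and each ratio $\dot P_e/P_e$, and the new random path projects onto the old one. Insertion adds a middle layer with $I_l=0$. This proves both "if" statements.

For the converse in (b), split nodes from the output downward until each has one outgoing edge. This turns the network into a tree, as in [1, Section 5.2], so it suffices to consider trees. We index paths by their leaves.

Weights on a tree with the same path weights $\pi$ differ only by rescalings and signs. Hence $\mathsf g$ is a quadratic form in
$$\eta(p)=\frac{d}{dt}\ln\pi(p)=\frac{\dot\phi}{\phi}+\sum_{e\in p}\frac{\dot P_e}{P_e},$$
which can be any function on the leaves.

Consider first the complete $M$-ary tree with $M\ge2$ and all $P_e=1/M$. Its automorphisms act transitively on the ordered pairs of leaves whose paths first meet in a given layer. So $\mathsf g$ is a linear combination of the $d+1$ forms
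$$\mathbb E\Big[\mathbb E[\eta\mid\text{the node of }p\text{ in layer }l]^2\Big]=(\dot\phi/\phi)^2+\sum_{l'>l}I_{l'},\qquad 0\le l\le d.$$
The equality holds because the terms $\dot P_e/P_e$ are martingale differences along the backward walk. Thus
$$\mathsf g=b_0(\dot\phi/\phi)^2+\sum_{l=1}^db_lI_l, \tag{2}$$
with uniquely determined coefficients $b_l=b_l(d,M,\phi)$.

Next take a tree whose probabilities are multiples of $1/M$. Working downward, split a node whose outgoing edge has probability $j/M$ into $j$ equal copies, and separate their subtrees by further splitting. The result is the complete $M$-ary tree, so (2) holds for the original tree.

Applying this to the $M$-ary tree with denominator $MM'$ gives $b_l(d,M,\phi)=b_l(d,MM',\phi)$. Hence the coefficients do not depend on $M$. By continuity, (2) holds for all trees of depth $d$.

Finally, insert layers into the complete binary tree of depth three. Its branchings can be placed in layers $1,l,d$ for any $1<l<d$. The binary tree of depth two also embeds in depth three. Comparing coefficients leaves the four functions in the statement. They inherit continuity and nonnegativity from $\mathsf g$.

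For (a), the same splittings take every tree with rational probabilities to a complete tree. That tree also arises from a single path of weight $\phi$, and single paths of different lengths are related by insertion. Continuity finishes the proof. ∎

### 5.2 The Chain Rule and the Soft Margin

For a fixed graph, let $\Theta$ be the compact set of all $\theta$, now allowing $P_e=0$. Sums involving $Q_e$ run over edges with $\mu_e>0$. The next lemma is an instance of the nonsmooth chain rule of [25].

**Lemma 5.** *Along an absolutely continuous curve in $\Theta$, at almost every time, every $\lambda\in\mathbb R^m$ and $r\in\mathcal R(\theta,\lambda)$ satisfy*
$$\langle\lambda,\dot u\rangle=\sum_v\mu_v\sum_{e\to v}\dot P_e(Q_e-Q_v).$$

*Proof.* The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So at almost every time, $\dot h_v(x_i)=g_{v,i}\dot z_v(x_i)$ for every choice of gates. We may therefore differentiate as though the gates were constant:
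$$\langle\lambda,\dot u\rangle=\sum_pr(p)\frac d{dt}\prod_{e\in p}P_e .$$
This identity is linear in $r$, so it extends to the convex hull. Edges with $P_e=0$ and nodes with $\mu_v=0$ contribute nothing. Expand the derivative and use $\sum_{e\to v}\dot P_e=0$. ∎

Along (1), the lemma gives
$$\langle\lambda,\dot u\rangle=\Delta(\theta,r):=\sum_v\rho_v\sum_{e\to v}\mu_e(Q_e-Q_v)^2\ \ge 0. \tag{3}$$
Induction over the layers also gives, for any non-input node $b$,
$$|\dot z_b(x_i)|\le\sum_{v}\Pr[v\in p\mid b\in p]\,\|\dot P_v\|_1, \tag{4}$$
where $v$ ranges over $b$ and the hidden units below it. Let $C_0=2(d+1)\max(1,\rho)$. In the networks we train, every $z_v(x_i)$ and every $\ln P_e$ changes at rate at most $C_0$.

Following [11], define the soft margin $\tilde\gamma=-(\ln L)/\phi$.

**Lemma 6.** *We have $\tilde\gamma\le\gamma\le G\le\tilde\gamma+(\ln m)/\phi$. Along a trajectory,*
$$\dot{\tilde\gamma}=\langle\lambda,\dot u\rangle+\kappa G(G-\tilde\gamma).$$
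*Once $\tilde\gamma$ is positive, it is nondecreasing and $\phi$ increases to infinity.*

*Proof.* The first two inequalities are immediate. The third holds because the entropy of $\lambda$ is $\phi(G-\tilde\gamma)$. The identity follows from $\frac d{dt}(\phi\tilde\gamma)=\langle\lambda,\frac d{dt}(\phi u)\rangle$. The last claim follows from (3) and $G\ge\tilde\gamma$. ∎

### 5.3 Equilibria

From here through Section 5.5, $\Theta$ and $u(\theta)$ refer to a single branch. Let $\nu_j$ be the share of the path norm in branch $j$, so that the margins of the whole network are $\bar u=\sum_j\nu_ju(\theta_j)$. Under (1),
$$\dot\nu_j=\nu_j\langle\lambda,u(\theta_j)-\bar u\rangle, \tag{5}$$
and each $\theta_j$ follows the second equation of (1) as a network of its own, driven by the common signal $\lambda$.

Let $\Delta_*(\theta,\lambda)=\min_{r\in\mathcal R(\theta,\lambda)}\Delta(\theta,r)$. For $\lambda\in\Lambda$, each term of $\Delta$ is continuous where $\mu_e>0$ and is at most $4\rho_v\mu_e$, so $\Delta$ is continuous. Since $\mathcal R$ has a closed graph, $\Delta_*$ is lower semicontinuous. Call $(\theta,\lambda)$ *critical* if $\Delta_*(\theta,\lambda)=0$. By Lemma 5,
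$$\langle\lambda,\dot u\rangle=0\quad\text{almost everywhere along any }C^1\text{ curve of critical pairs.} \tag{6}$$

We use three standard facts about semialgebraic sets [26].

- They are closed under Boolean operations and projections.
- Each is a finite union of connected $C^1$ manifolds, and has interior if it has positive measure.
- A semialgebraic family of nonempty sets, indexed by an open set, has a semialgebraic selection that is $C^1$ on a dense open subset.

The critical pairs form a semialgebraic set. By (6), for fixed $\lambda$ the function $\langle\lambda,u(\cdot)\rangle$ has finitely many critical values.

**Definition 2.** A pair $(\gamma,\lambda)\in(0,1]\times\Lambda$ is an *equilibrium with value $\gamma$* if there are $\theta_0,\dots,\theta_m\in\Theta$ and a probability vector $\nu$ such that every $(\theta_j,\lambda)$ is critical, every $\langle\lambda,u(\theta_j)\rangle$ equals $\gamma$, and all coordinates of $\bar u=\sum_j\nu_ju(\theta_j)$ are at least $\gamma$. A training set is *generic* if no two distinct equilibria have the same value.

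These conditions force $\bar u_i=\gamma$ whenever $\lambda_i>0$. The next lemma is in the spirit of the generic uniqueness of multipliers in semialgebraic optimization [27].

**Lemma 7.** *Every training set has finitely many equilibrium values. For almost every $c\in(0,1]^m$, the training set $(c_ix_i,y_i)_{i\le m}$ is generic.*

*Proof.* Consider a $C^1$ curve of tuples $(c,\gamma,\lambda,\nu,\theta_0,\dots,\theta_m)$, each satisfying Definition 2 for the data scaled by $c$. Suppose that the support of $\lambda$ is constant along the curve. Write $u$ for the margins on the unscaled data and $\odot$ for the coordinatewise product.

Scaling does not change the gates. So $(\theta_j,c\odot\lambda)$ is critical for the unscaled data, $\langle c\odot\lambda,u(\theta_j)\rangle=\gamma$, and $c_i\bar u_i=\gamma$ on the support of $\lambda$. By (6), almost everywhere,
$$\langle c\odot\lambda,\dot{\bar u}\rangle=\gamma\sum_j\dot\nu_j+\sum_j\nu_j\langle c\odot\lambda,\dot u(\theta_j)\rangle=0 .$$
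Differentiating $c_i\bar u_i=\gamma$ and averaging over $\lambda$ now gives
$$\dot\gamma=\gamma\sum_i\lambda_i\,\dot c_i/c_i . \tag{7}$$
By continuity, this holds everywhere on the curve.

For fixed $c$, partition the set of tuples into finitely many connected $C^1$ manifolds with constant support. By (7), $\gamma$ is constant on each. This proves the first claim.

The non-generic $c$ form a semialgebraic set. If it had positive measure, then on some open set we could select two $C^1$ families of tuples, with constant supports, the same $\gamma(c)$ and different $\lambda(c)$. But (7) gives $\lambda_i=\partial\ln\gamma/\partial\ln c_i$ for both families, a contradiction. ∎

By Fubini's theorem in polar coordinates, almost every training set is generic.

For a network with any number of branches, define
$$D=\sum_j\nu_j\Big(\langle\lambda,u(\theta_j)-\bar u\rangle^2+\Delta_*(\theta_j,\lambda)\Big).$$
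Equations (3) and (5) give $\langle\lambda,\dot{\bar u}\rangle\ge D$. In particular, $\dot{\tilde\gamma}\ge D$ once $\tilde\gamma>0$.

**Lemma 8.** *For all $\gamma_0,\varepsilon>0$ there is $\delta\in(0,1]$, independent of $N$, with the following property. If $\tilde\gamma\ge\gamma_0$, $\phi\ge1/\delta$ and $D\le\delta$, then some equilibrium $(\gamma',\lambda')$ has $|\tilde\gamma-\gamma'|\le\varepsilon$ and $\|\lambda-\lambda'\|_1\le\varepsilon$.*

*Proof.* Otherwise, take a sequence of counterexamples with $D\to0$ and $\phi\to\infty$. Along a subsequence, $\tilde\gamma\to\gamma'\ge\gamma_0$, $\lambda\to\lambda'$, and the measures that put mass $\nu_j$ on $\theta_j$ converge weakly to some $\nu$. By Lemma 6, the vector $\bar u=\int u\,d\nu$ satisfies
$$\min_i\bar u_i=\langle\lambda',\bar u\rangle=\gamma'.$$
By lower semicontinuity, $\nu$ is supported on the compact set of $\theta$ for which $(\theta,\lambda')$ is critical and $\langle\lambda',u(\theta)\rangle=\gamma'$. By Carathéodory's theorem, $m+1$ such points suffice to represent $\bar u$. So $(\gamma',\lambda')$ is an equilibrium, a contradiction. ∎

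### 5.4 Dormant Branches

**Lemma 9.** *Let $\lambda^*\in\Lambda$ and $0<a<\gamma^*$. There is $\varepsilon>0$ such that, for every $t_0\ge0$, there are $t_1\ge t_0$ and a nonempty open set $O\subseteq\Theta$ with the following property.*

*Let a branch start in $O$ and be driven by any signal $\lambda(t)\in\Lambda$. Let $T\ge t_1$, and call $t\in[t_0,T]$ bad if $\|\lambda(t)-\lambda^*\|_1>\varepsilon$. If the bad times have measure at most $\varepsilon$, then $\langle\lambda^*,u\rangle\ge a$ throughout $[t_1,T]$.*

*Proof.* Write $\Gamma=\langle\lambda^*,u\rangle$.

**A barrier.** Choose $a<a_1<a_2<\gamma^*$ so that $[a_1,a_2]$ contains no critical value of $\Gamma$. By compactness and lower semicontinuity, $\Delta_*(\theta,\lambda)$ has a positive lower bound when $\Gamma(\theta)\in[a_1,a_2]$ and $\lambda$ is near $\lambda^*$. By (3),
$$\dot\Gamma\ge\Delta_*(\theta,\lambda)-C_0\|\lambda-\lambda^*\|_1 .$$
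So for small $\varepsilon$, $\Gamma$ can decrease inside this band only at bad times, and at rate at most $C_0$. Require $C_0\varepsilon<a_2-a_1$. If $\Gamma$ reaches $a_2$ during $[t_0,t_1]$, it then stays above $a$ until $T$. It remains to make this happen.

**The branch.** An optimal depth-$d$ network has all margins at least $\gamma^*$. By averaging, one of its top units $h$ and some sign $s$ satisfy
$$s\sum_i\lambda_i^*y_ih(x_i)\ge\gamma^* .$$
Fix a unit $b$ in layer $d-1$ of the branch. The widths allow a setting of layers $1,\dots,d-1$ for which $h_b=h$ on the sample.

Give one unit $v_1$ of layer $d$ positive incoming signs and output sign $s$. Give all other units of layer $d$ negative incoming signs. They output zero, and since (1) never changes a sign, they do so forever.

Let $q$ be the probability of the edge $v_1\to o$. Put $u'_i=sy_ih_{v_1}(x_i)$ and $\Gamma'=\langle\lambda^*,u'\rangle$. Then $u=qu'$, and the log-odds $\ell=\ln\frac q{1-q}$ satisfies
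$$\dot\ell=\langle\lambda,u'\rangle . \tag{8}$$
The output node contributes $q(1-q)\langle\lambda,u'\rangle^2=\dot q\langle\lambda,u'\rangle$ to (3). The hidden units therefore contribute
$$\Delta_{\rm hid}=q\langle\lambda,\dot u'\rangle .$$
This has two consequences. First, $\langle\lambda,\dot u'\rangle\ge0$, so
$$\dot\Gamma'\ge-C_0\|\lambda-\lambda^*\|_1 . \tag{9}$$
Second, $\Delta_{\rm hid}\le C_0q$. Whenever $\mu_b\ge1/2$, inequality (4) and Cauchy–Schwarz give
$$|\dot h_b(x_i)|\le2\sum_{\text{hidden }v}\rho_v\sum_{e\to v}\mu_e|Q_e-Q_v|\le2\sqrt{\rho d\,\Delta_{\rm hid}}\le C_1\sqrt q, \tag{10}$$
where $C_1=2\sqrt{\rho dC_0}$. Thus $h_b$ is nearly frozen while $q$ is small.

**The constants.** Put $\beta=(\gamma^*-a_2)/6$. Choose $0<q_1\le\beta$ with $10C_1\sqrt{q_1}\le a\beta$, and let $S=\frac2a(1+2\ln(1/q_1))$. Decrease $\varepsilon$ so that $\varepsilon\le a/2$ and $C_0(S+2)\varepsilon\le\beta$. None of these choices depends on $t_0$.

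Given $t_0$, choose $q_0>0$ with $2q_0e^{t_0}<q_1$ and $C_1t_0\sqrt{2q_0e^{t_0}}\le\beta$. Set
$$t_1=t_0+\frac2a\Big(1+t_0+\ln\frac1{q_0q_1}\Big).$$
Let $O$ consist of the branches with the signs above such that:

- $|h_b(x_i)-h(x_i)|<\beta$ for all $i$;
- $q_0<q<2q_0$;
- each unit of layer $d$ puts total probability less than $\beta e^{-C_0t_1}$ on edges that do not come from $b$.

This set is open and nonempty. The last condition ensures that $\mu_b\ge1-\beta\ge1/2$ and $|h_{v_1}-h_b|\le\beta$ until time $t_1$.

**Before $t_0$.** By (8), $q$ stays in $[q_0e^{-t_0},2q_0e^{t_0}]$. By (10), $h_b$ moves by at most $\beta$. Hence $\Gamma'(t_0)\ge\gamma^*-3\beta>a$.

**After $t_0$.** Let $\tau$ be the first time after $t_0$ at which $\Gamma'=a$, or $q=1-q_1$, or $t=t_1$. On $[t_0,\tau]$, equation (8) gives $\dot\ell\ge a/2$ except at bad times, when $\dot\ell\ge-1$. Therefore
$$\ell(t)-\ell(t')\ge\tfrac a2(t-t')-1\qquad(t_0\le t'\le t\le\tau). \tag{11}$$

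If $q(t)\le q_1$, then (11) implies $q(t')\le2e\,q_1e^{-a(t-t')/2}$, and so $\int_{t_0}^t\sqrt q\le10\sqrt{q_1}/a$. By (10), $h_b$ moves by at most another $\beta$ before $q$ first reaches $q_1$. During this period $\Gamma'\ge\gamma^*-4\beta$.

By (11), the rest of $[t_0,\tau]$ has length at most $S$. During it, (9) allows $\Gamma'$ to fall by at most $C_0(S+2)\varepsilon\le\beta$. Hence $\Gamma'\ge\gamma^*-5\beta>a$ on all of $[t_0,\tau]$.

Inequality (11) and the choice of $t_1$ now force $q(\tau)=1-q_1$. So $\Gamma(\tau)=q\Gamma'\ge\gamma^*-6\beta=a_2$, as required. ∎

### 5.5 Proof of Theorem 2

Throughout, "with high probability" means with probability tending to one as $N\to\infty$, simultaneously for all trajectories. No constant depends on $N$.

**Fitting the data.** By the law of large numbers, $\phi(0)/\sqrt N$ converges in probability to a positive constant. There is also a probability measure $\nu_\infty$ such that, for each bounded measurable $\psi$, the initial average $\sum_j\nu_j\psi(\theta_j)$ converges in probability to $\int\psi\,d\nu_\infty$. This measure is the law of one Gaussian branch, weighted by its path norm. It gives positive mass to every nonempty open subset of $\Theta$, and sign symmetry gives $\int u\,d\nu_\infty=0$.

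For each $\lambda\in\Lambda$, some branch has $\langle\lambda,u\rangle\ge\gamma^*$: use the construction of Lemma 9 with $q=1$ and $h_{v_1}=h_b=h$. By compactness, the variance of $\langle\lambda,u\rangle$ under $\nu_\infty$ is at least $3c_0$ for some $c_0>0$ and all $\lambda\in\Lambda$.

Since $|\dot\nu_j|\le2\nu_j$ and $\|\dot u(\theta_j)\|_\infty\le C_0$, the covariance matrix of $u$ across branches changes at a bounded rate. So there is $\tau_0>0$ such that, with high probability, $D\ge c_0$ on $[0,\tau_0]$.

On this interval $\phi\ge\phi(0)e^{-\kappa\tau_0}$, and Lemma 6 gives $\dot{\tilde\gamma}\ge c_0-\kappa(\ln m)/\phi$. Also $\tilde\gamma(0)\to0$ in probability. Thus $\tilde\gamma(\tau_0)\ge c_0\tau_0/2$ with high probability. From then on, $\tilde\gamma$ and $\phi$ are nondecreasing. In particular, $\inf_t\phi(t)$ exceeds any fixed constant with high probability.

**Passing every suboptimal value.** Call a number $\gamma'$ *reached* if there is a fixed time $t\ge\tau_0$ at which $\tilde\gamma(t)\ge\gamma'$ with high probability. Let $\bar\gamma>0$ be the supremum of the reached numbers. Suppose that $\bar\gamma<\gamma^*$.

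Put $a=(\bar\gamma+\gamma^*)/2$ and $\omega=(a-\bar\gamma)/4$. Choose $0<\varepsilon\le\min(\omega,\bar\gamma/2)$ so that no equilibrium value other than $\bar\gamma$ lies within $2\varepsilon$ of $\bar\gamma$. If $\bar\gamma$ is an equilibrium value, genericity gives it a unique $\lambda^*$. In that case, also take $\varepsilon$ small enough for Lemma 9.

Take $\delta$ from Lemma 8 with $\gamma_0=\bar\gamma/2$, and put $\zeta=\varepsilon\delta/2$. Let $t_0$ be a time by which $\bar\gamma-\zeta$ is reached.

Suppose that $\tilde\gamma(T)\le\bar\gamma+\zeta$ for some $T\ge t_0$. Then
$$\int_{t_0}^TD\,dt\le2\zeta=\varepsilon\delta ,$$
so $D\le\delta$ on $[t_0,T]$ outside a set of measure at most $\varepsilon$. At each such time, Lemma 8 gives a nearby equilibrium, whose value must be $\bar\gamma$. If $\bar\gamma$ is not an equilibrium value, this forces $T\le t_0+\varepsilon$.

Otherwise $\|\lambda-\lambda^*\|_1\le\varepsilon$ at all these times, which is the hypothesis of Lemma 9. Take its $t_1$ and $O$, and assume $T\ge t_1$. For every branch that started in $O$, equation (5) gives, outside the same exceptional set in $[t_1,T]$,
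$$\frac d{dt}\ln\nu_j\ge(a-\varepsilon)-\Big(\bar\gamma+\zeta+\frac{\ln m}{\phi}\Big)\ge\omega .$$
At all other times this derivative is at least $-2$. With high probability, these branches initially hold a share of at least $\nu_\infty(O)/2$. Their share cannot exceed one, so
$$1\ge\tfrac12\nu_\infty(O)\exp\big(\omega(T-t_1)-2t_1-3\big).$$
In both cases $T$ is bounded by a constant. Hence $\bar\gamma+\zeta$ is reached, a contradiction. We conclude that $\bar\gamma\ge\gamma^*$.

**The limit.** By Lemma 7, we can choose $0<\gamma'<\gamma^*$ so that $[\gamma',\gamma^*)$ contains no equilibrium value. With high probability, every trajectory reaches $\gamma'$. Afterward $\tilde\gamma$ converges, $\phi\to\infty$ and $\int D<\infty$. By Lemmas 7 and 8, the limit is an equilibrium value, so it is at least $\gamma^*$. By Lemma 6, $\gamma$ has the same limit. ∎

### 5.6 Proof of Theorem 3

Let $\tau=\epsilon/(8d)$. In an optimal normalized network, replace the average at each node by an average of $k$ sampled signed children. Since $2me^{-k\tau^2/2}\le1/2$, Hoeffding's inequality provides choices that are accurate to $\tau$ on the whole sample. Unrolling gives a tree with at most $k^d$ hidden nodes and margin at least $\gamma^*-d\tau$.

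**Initialization.** Say that a unit in layer $l$ *matches* a tree node in that layer if their outputs differ by at most $l\tau$ on the sample. In layer $d-1$, require also that their output signs agree. Put $\alpha_0=1/n$ and $\alpha_l=\frac14(\alpha_{l-1}/k^2)^k$. Induction gives
$$\ln(1/\alpha_l)\le k^l\ln(nk^3)-3\ln k\le K\qquad(l\le d-1).$$
We show that each tree node in layer $l$ is matched by at least $\alpha_lH$ units.

The Dirichlet vector can be generated by stick breaking [28]. Break masses $p_1,p_2,\dots$ off a unit stick, each a uniform fraction of what remains, and place them on independent uniformly chosen edges. The density of $(p_1,\dots,p_k)$ is at least one on its support. So with probability at least $(\tau/2k)^k$, all $k$ masses lie in $[(1-\tau/2)/k,\,1/k]$.

On that event, a unit has the required output if its first $k$ sticks land on matches of the $k$ children, with the right signs. For $l=1$ this has probability at least $(2n)^{-k}$. For $l>1$, given the claim for layer $l-1$, it has probability at least $(\alpha_{l-1}/4)^k$. Indeed, $\alpha_{l-1}H\ge2k$ lets us require distinct edges, whose signs are independent.

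Since $\tau/(8k)\ge k^{-2}$, each unit matches with probability at least $2\alpha_l$, including the output sign. Given the lower layers, the units are independent. By a Chernoff bound and a union bound, the claim fails with probability at most $k^d\exp(-He^{-K}/4)\le e^{-\sqrt H}$.

Choose a uniform top node of the tree and then a uniform match for it. This defines a distribution $\nu^*$ on output edges, with $\mathrm{KL}(\nu^*\,\|\,P_o(0))\le K$. The network that uses $\nu^*$ in place of $P_o$ has initial margin at least $\gamma^*-2d\tau=\gamma^*-\epsilon/4$.

**Training.** Let $T=4K/\epsilon$. By (4), hidden outputs move by at most $2\rho dT\le\epsilon/4$ before time $T$. So for $t\le T$,
$$-\frac d{dt}\mathrm{KL}(\nu^*\,\|\,P_o)=\sum_e\nu^*_eQ_e-G\ge\gamma^*-\frac\epsilon2-G .$$
Integrating gives $\int_0^tG\ge(\gamma^*-\epsilon/2)t-K$. It follows that $\phi(t)\ge\sqrt He^{-\kappa K}\ge4(\ln m)/\epsilon$ on $[0,T]$, and that $G\ge\gamma^*-3\epsilon/4$ at some time in this interval. At that time Lemma 6 gives $\tilde\gamma\ge\gamma^*-\epsilon>0$, and the bound persists. ∎

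## 6 Discussion

We derived a geometry from three invariances and showed that, on sufficiently wide networks, its flow controls the path norm as well as explicit regularization does. The two proposals of [1] are therefore linked: invariance selects a complexity measure with width-free capacity, together with an optimizer that minimizes it.

The results have limits. They concern the exponential loss in continuous time, and the classification excludes geometries that depend on the data or on the signs of the weights. Theorem 2 needs disjoint branches and an extra layer, and it gives no explicit bound on $N$. In view of the hardness results in [1, Chapter 5], polynomial size and time should not be expected in general. Theorem 3 allows full connectivity, but needs a Dirichlet initialization and small hidden step sizes.

We do not know whether Theorem 2 extends to fully connected networks with arbitrary step sizes. One obstacle is Lemma 7, since unlimited sharing between units might create infinitely many equilibrium values.
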